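# Firing variability and the stability of coarse-graining in a second-order mean field model of the brain

Claude

*Autonomous unpublished manuscript*

## Abstract

Whole brain mean field models give all neurons of a population the same firing statistics. In strongly coupled random rate networks this uniform state can be unstable, and the population equations do not detect it. We ask whether the same happens in the second-order model of Qi et al., which evolves firing variability together with firing rate. For the current-based form of that model, with a refractory period and background noise, the answer depends on a threshold $\tau_*>0$ for the synaptic decay time. Below the threshold, independent random differences between neurons decay exponentially in the limit of large populations. This holds at any total coupling strength if individual synapses are weak enough, at a rate that does not depend on the connectome or the distance to criticality. With equal population sizes and fixed in- and out-degrees, the linearized decay also holds for all time in large finite networks, with high probability. Above the threshold, with weak background noise, a coarse-grained fixed point can be stable while differences between neurons grow. The full conductance-based model has such examples at large in-degree. We give a sufficient stability test for that model, and a correction to the current-based variance that removes the threshold.

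## 1 Introduction

Models of the whole brain reduce millions of neurons to a few variables per region. Qi et al. [1] do this in two steps. Moment closure replaces each spiking neuron by its firing rate and spike count variance [2]. Coarse-graining then sets these moments equal within each population. As the cross-regional coupling $\gamma$ grows, the reduced model reaches an oscillatory critical point, and its slow eigenmodes shape signal transmission and intrinsic timescales.

Strong coupling is also known to destroy uniformity. Random rate networks become chaotic when the bulk of their spectrum crosses the stability boundary [3–6]. Ostojic [7] found this instability for the integrate-and-fire transfer function, assuming Poisson spike trains. Its modes sum to zero over each population, so a coarse-grained model cannot see them.

There are indications that self-generated noise acts against the instability. It limits effective coupling in binary networks [8], and self-consistent calculations for spiking networks show a steep rise of count variance at strong coupling [9]. Second-order population equations have been used to study persistent activity [10] and the suppression of oscillations [11]. These works leave open whether the second step of [1] is compatible with the first. Can the neuron-level moment equations lose uniformity while the coarse-grained model reports stability?

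In this study, we answer the question for the current-based closure with weak individual synapses. Uniformity is attracting at every total coupling strength if synapses are faster than a threshold, and it can fail if they are slower. The stability result is nonlinear and covers oscillating and stimulus-driven states. For the conductance-based closure used in [1], we give a counterexample at large in-degree and a sufficient test of linear stability. All results concern the moment equations, and not the underlying spiking network.

## 2 Results

### 2.1 Neuron-level moment equations and coarse-graining

A population consists of the excitatory or the inhibitory neurons of one region. There are finitely many populations, each of $N$ neurons. Every neuron of population $p$ has the same list of input slots, written $e\to p$. Slot $e$ has a source population $q(e)$ and a weight $w_e\ge0$. Through it, neuron $i$ of $p$ receives input from neuron $\pi_e(i)$ of $q(e)$. The numbers of slots encode the connectome, and $\gamma$ is part of the weights.

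The wiring is *independent* if the $\pi_e$ are independent uniform random maps of $\{1,\dots,N\}$ to itself. It is *regular* if they are independent uniform random permutations. Both choices fix the in-degrees, and the second also fixes the out-degrees.

A neuron has state $m=(\mu,s)$, where $\mu$ is its rate and $s=\sigma^2$ its firing variability. Let $(\mu_e,s_e)$ be the state of the neuron in its slot $e$. For $\beta\in\{E,I\}$, put $x^\beta=\sum w_e\mu_e$ and $y^\beta=\sum w_e^2s_e$, summing over slots with a source of type $\beta$. The dynamics are

$$\tau\dot\mu=-\mu+F_p(x,y,t),\qquad \tau\dot s=-s+G_p(x,y,t).\tag{1}$$

The coarse-grained model describes exactly the solutions that are constant on each population.

In [1], $F=\phi_\mu$ and $G=\phi_\sigma$ are the moment activations for an effective current with mean $\bar\mu$ and variance $v$:

$$\phi_\mu=\frac1{T_{\rm ref}+2\bar\tau A},\qquad \phi_\sigma=8\bar\tau^2\phi_\mu^3H,\qquad A=\int_a^b g,\qquad H=\int_a^b h.\tag{2}$$

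Here $a=(V_{\rm res}-\bar\tau\bar\mu)/\sqrt{\bar\tau v}$, $b=(V_{\rm th}-\bar\tau\bar\mu)/\sqrt{\bar\tau v}$, and

$$g(z)=e^{z^2}\int_{-\infty}^z e^{-r^2}dr,\qquad h(z)=e^{z^2}\int_{-\infty}^z e^{-r^2}g(r)^2dr.$$

Synaptic decay enters through the factors $\theta_\beta=\bar\tau/(\bar\tau+\tau_\beta)$ of the effective current approximation [12]. With conductances absorbed into the weights, the *conductance-based closure* of [1] is

$$\frac1{\bar\tau}=\frac1{\tau_L}+\sum_\beta x^\beta,\qquad \bar\mu=I_p(t)+\sum_\beta E_\beta x^\beta,\qquad v=\theta_{\rm bg}v_{\rm bg}+\sum_\beta\theta_\beta(E_\beta-\bar\tau\bar\mu)^2y^\beta.\tag{3}$$

Freezing $\bar\tau$ and the driving forces gives the *current-based closure*

$$\bar\mu=I_p(t)+x^E-x^I,\qquad v=v_0+\theta_Ey^E+\theta_Iy^I.\tag{4}$$

Throughout, $T_{\rm ref}>0$, $V_{\rm res}<V_{\rm th}$, $0\le\tau_E\le\tau_I$, and the inputs $I_p$ are continuous. In (4), all neurons share the same constants and $v_0>0$.

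### 2.2 Firing variability limits neuronal gain

For fixed $\bar\tau$, define

$$\chi=\frac{\partial\phi_\mu}{\partial\bar\mu},\qquad \Gamma(\bar\mu,v)=\frac{v\chi^2}{\phi_\sigma},\qquad \Gamma_*=\sup_{\bar\mu\in\mathbb R,\ v>0}\Gamma(\bar\mu,v).$$

**Proposition 1.**

*(i) The number $\Gamma_*$ depends only on $T_{\rm ref}/\bar\tau$, and $(\ln3+T_{\rm ref}/\bar\tau)^{-1}\le\Gamma_*<1$.*

*(ii) Along every level curve of $\phi_\mu$, we have $d\phi_\sigma/dv<\phi_\sigma/v$.*

The weaker bound $\Gamma\le1$ is an instance of the Cramér–Rao, or fluctuation–response, inequality [13]. Part (i) adds a gap that is uniform over all inputs. Vilela and Lindner [14] showed that variability increases with noise at a fixed rate. Part (ii) shows that the increase is sublinear.

The threshold for the synaptic decay time is

$$\tau_*=\bar\tau\,(1/\Gamma_*-1),\qquad 0<\tau_*\le T_{\rm ref}+(\ln3-1)\bar\tau.\tag{5}$$

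We also consider a *corrected closure*, which keeps (4) and $F=\phi_\mu$ but uses

$$G=\phi_\sigma+\chi^2\sum_\beta(1-\theta_\beta)y^\beta.\tag{6}$$

A normalized synaptic filter removes no input power at zero frequency. The added term restores, in linear response, the power that the factors $\theta_\beta$ discard.

Let $W=v_0+y^E+y^I$, so that $v\le W\le v/\theta_I$. Both closures satisfy

$$\chi^2W\le\eta\,G,\qquad \eta=\begin{cases}\Gamma_*/\theta_I&\text{(current-based)},\\ 1-\theta_I(1-\Gamma_*)&\text{(corrected)}.\end{cases}\tag{7}$$

The first case is immediate. In the second, $G=\phi_\sigma+\chi^2(W-v)\le\phi_\sigma/\theta_I$ and $\chi^2W\le G-(1-\Gamma_*)\phi_\sigma$. Thus $\eta<1$ exactly when $\tau_I<\tau_*$ in the first case, and always in the second.

### 2.3 Decay of heterogeneity at any total coupling strength

Let $D_p^N(t)=N^{-1}\sum_i|m_{p,i}(t)-\langle m_p(t)\rangle|^2$, where $\langle m_p\rangle$ is the population average.

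**Theorem 2.** *Take the current-based closure with $\tau_I<\tau_*$, or the corrected closure with any decay times. Fix $\Lambda>0$, $0<\nu<1-\eta$, and a sufficiently large $B$. There are $w_0,C>0$, depending only on these numbers and the constants of the closure, with the following property.*

*Take any populations, slots and inputs such that*

$$\sum_{e\to p}w_e^2\le\Lambda\ \text{ for all }p,\qquad w_e\le w_0\ \text{ for all }e,$$

*with either wiring. Let the initial states be independent of each other and of the wiring. In population $q$, let them have a fixed law on $[0,B]^2$ with total variance $D_q$. Then for every $p$ and $t\ge0$,*

$$\lim_{N\to\infty}\mathbb E\,D_p^N(t)\le Ce^{-\nu t/\tau}\max_qD_q.$$

*The limiting population averages solve the coarse-grained equations up to an error of at most $Ce^{-\nu t/2\tau}$ on the right-hand side.*

The hypotheses allow in-degrees of order $K$ and weights $J/\sqrt K$, for any $J$ and all large $K$. This is the scaling in which rate networks become chaotic. No bound is placed on the mean coupling $\sum w_e$, and the initial differences need not be small. The rate $\nu$ does not depend on $\Lambda$, so differences within a population show no critical slowing down.

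### 2.4 Linear stability and eigenmodes of finite networks

The next result applies to any continuously differentiable closure, including (3). Along a coarse-grained solution, let $J_e(t)$ be the $2\times2$ derivative of $(F_p,G_p)$ with respect to $(\mu_e,s_e)$. Given $\kappa>0$ and a $2\times2$ matrix $M$ with positive entries, consider the test

$$\sum_{e\to p}\big(J_e^{jk}(t)\big)^2\big(s_{q(e)}(t)+\kappa\big)\le M_{jk}^2\,\big(G_p(t)+\kappa\big)\quad\text{for all }p,\ t,\ j,\ k.\tag{8}$$

For a perturbation $\delta$ of all neurons, let $\delta^\perp$ be what remains after subtracting the population averages.

**Theorem 3.** *Fix the slots, numbers $\kappa,B>0$, a matrix $M$ as above with spectral radius $R<1$, and $0<\nu<1-R^2$. There is a constant $C$, independent of $N$, such that regular wiring has the following property with probability tending to one as $N\to\infty$.*

*Simultaneously for all weights, inputs and coarse-grained solutions satisfying (8) and $0\le s_p,G_p\le B$, every solution of the linearization of (1) obeys*

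$$\|\delta^\perp(t)\|_2^2\le Ce^{-\nu t/\tau}\|\delta^\perp(0)\|_2^2\qquad(t\ge0).$$

*For the closures and weights of Theorem 2, this applies to every coarse-grained solution starting in $[0,B]^2$, with the same $\nu$.*

At a fixed point that passes the test, the neuron-level and coarse-grained Jacobians therefore have the same eigenvalues in $\operatorname{Re}\lambda>-\nu/2\tau$. The corresponding eigenmodes are constant on populations. Since one wiring works for all admissible weights, coarse-graining misses no linear instability during a sweep of $\gamma$ on which the hypotheses hold.

### 2.5 Failure of coarse-graining with slow synapses

Take regular wiring, and start the linearized equations from independent uniform random signs. We call a uniform fixed point *falsely stable* if all eigenvalues of its coarse-grained Jacobian have negative real part, while $\lim_{N\to\infty}N^{-1}\mathbb E\|\delta^\perp(t)\|_2^2$ grows exponentially in $t$.

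**Theorem 4.** *Consider one inhibitory population with $K$ slots of equal weight $w$.*

*(i) Take the current-based closure with $\tau_I>\tau_*$. For every sufficiently small $v_0>0$ there is $\Lambda>0$ such that, for all large $K$ and $w=\sqrt{\Lambda/K}$, some constant input produces a falsely stable fixed point.*

*(ii) Take the conductance-based closure with $E_I<V_{\rm th}$, $\tau_I,\tau_{\rm bg}>0$ and any $v_{\rm bg}\ge0$. Fix $w>0$ and a rate $\mu\in(0,1/T_{\rm ref})$. For all large $K$, some constant input produces a falsely stable fixed point with that rate.*

Part (i) shows that $\tau_*$ cannot be replaced by a larger threshold. In [1], $\bar\tau\le20$ ms and $T_{\rm ref}\le2$ ms, so (5) gives $\tau_*<4$ ms, whereas $\tau_I=10$ ms. Part (ii) allows the neuronal constants and background noise of [1].

## 3 Discussions

The contrast with first-order models has a simple source. For one population with instantaneous, weak synapses, the instability criterion of [7] reduces to $\chi^2\sum w_e^2>1$. At a fixed point of (1) we have $v=v_0+\phi_\sigma\sum w_e^2$, and hence

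$$\chi^2\sum w_e^2=(1-v_0/v)\,\Gamma<\Gamma_*.$$

The Poisson assumption puts $\phi_\mu$ in place of $\phi_\sigma$ in the equation for $v$. This multiplies the middle expression by the Fano factor $\phi_\sigma/\phi_\mu$. In this limit, the instability can occur only where the Poisson assumption underestimates the neuron's own variability. Theorem 2 extends the mechanism from fixed points to nonlinear trajectories. It is compatible with slow rate fluctuations in spiking networks [5, 9], because a long-window count variance includes those fluctuations.

We have not decided whether the fitted 378-region model of [1] is stable in this sense. Our examples use weak background noise or large in-degree, so they do not show that its published results are affected. They also establish growth with $N\to\infty$ taken first, and do not locate eigenvalues at finite $N$.

Test (8) is easy to run on a fitted model. Each $J_e$ is a block of the coarse-grained gain matrix divided by an in-degree. Theorem 3 justifies the test for regular wiring with equal population sizes. Extending it to independent wiring remains open.

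## 4 Methods

We set $\tau=1$. Constants $C,c>0$ may change from line to line.

### 4.1 Estimates for the moment activation

A change of variable gives

$$g(z)=\int_0^\infty e^{2zr-r^2}dr,\qquad h(z)=\int_0^\infty e^{2zr-r^2}g(z-r)^2dr.$$

Hence $g$ is log-convex with all derivatives positive, $h$ is increasing, and $h\le g^3$. Also

$$g'=2zg+1,\qquad h'=2zh+g^2,\qquad (e^{-z^2}g')'=2e^{-z^2}g.$$

For $z\le0$ we have $g\asymp(1+|z|)^{-1}$ and $g'\asymp(1+|z|)^{-2}$. L'Hôpital's rule gives $g\sim1/(2|z|)$ and $h\sim1/(8|z|^3)$ as $z\to-\infty$. As $z\to\infty$, it gives

$$g\sim\sqrt\pi e^{z^2},\qquad \int_0^zg\sim\frac g{2z},\qquad h\sim\frac{g^2}{2z},\qquad\int_0^zh\sim\frac{g^2}{8z^2}.\tag{9}$$

*Proof of Proposition 1(i).* Differentiating (2) yields

$$\Gamma=\frac{A}{A+T_{\rm ref}/2\bar\tau}\cdot\frac{(g(b)-g(a))^2}{4AH}.\tag{10}$$

All pairs $a<b$ occur, so $\Gamma_*$ depends only on $T_{\rm ref}/\bar\tau$. Take $a=3b$ and $b\to-\infty$. Then $A\to\frac12\ln3$, $g(b)-g(a)\sim1/(3|b|)$ and $H\sim1/(18b^2)$. This proves the lower bound.

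For the upper bound, let $X$ have density

$$P(z)=A^{-1}e^{-z^2}\int_{\max(z,a)}^be^{r^2}dr\quad(z<b),\qquad P(z)=0\quad(z\ge b).$$

Fubini's theorem gives $\int P=1$, $\mathbb Eg(X)=(g(b)-g(a))/2A$ and $\mathbb Eg(X)^2=H/A$. The second factor of (10) is therefore $1/(1+\operatorname{Var}Z)$, where $Z=g(X)/\mathbb Eg(X)$. For $A\le1$, the first factor is bounded away from one. It remains to bound $\operatorname{Var}Z$ below when $A\ge1$.

Since $e^{z^2}P(z)$ is nonincreasing, $1\ge\int_{-\infty}^zP\ge P(z)g(z)$. The density of $\log g(X)$ at $\log g(z)$ is $Pg/g'$. For $z\ge0$ it is at most $1/g'(0)=1$. For $z<0$,

$$P(z)\le e^{-z^2}\Big(P(0)+A^{-1}\int_z^0e^{r^2}dr\Big)\le\frac C{1+|z|},$$

and $g/g'\le C(1+|z|)$. So $\log Z$ has density bounded by an absolute constant $L\ge1$. With probability at least $1/2$ we have $|\log Z|>1/(4L)$, and then $|Z-1|\ge1/(8L)$. Thus $\operatorname{Var}Z\ge1/(128L^2)$. ∎

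*Proof of Proposition 1(ii).* Let $k=g^3/(1+2g')$. Since $g''>0$,

$$k'<\frac{3g^2g'}{1+2g'}=2zk+g^2.$$

Hence $e^{-z^2}(h-k)$ increases strictly from the limit $0$ at $-\infty$. So $h>k$, which is equivalent to

$$(h/g)'=g-h/g^2<2h\,g'/g^2.$$

Sampford [15] proved that the hazard function of the normal distribution is convex on $\mathbb R$. Equivalently, $1/g$ is convex, so $g'/g^2$ decreases. Put $\Delta=b-a$. As $h$ increases, Chebyshev's integral inequality gives

$$\frac{h(b)}{g(b)}-\frac{h(a)}{g(a)}<\frac{2H}\Delta\Big(\frac1{g(a)}-\frac1{g(b)}\Big).\tag{11}$$

Parametrize a level curve of $A$ by $\dot a=1/g(a)$ and $\dot b=1/g(b)$. The left side of (11) is $\dot H$. Since $v\propto\Delta^{-2}$, the right side is $H\dot v/v$, and $\dot v>0$. On this curve $\phi_\sigma\propto H$, which proves the claim. ∎

**Lemma 5.** *For fixed $\bar\tau$, we have $\phi_\mu\le1/T_{\rm ref}$ and $\phi_\sigma\le C(1+\sqrt v)$. On each strip $\mathbb R\times[v_0,v_1]$, the functions $\phi_\mu$, $\phi_\sigma$ and $\chi$ are bounded and Lipschitz.*

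*Proof.* By log-convexity, $g'/g\ge g'(0)/g(0)>1$ on $[0,\infty)$. If $a>0$, it follows that $\int_0^ag\le e^{-\Delta}\int_0^bg$. Hence, whenever $b>0$,

$$\int_0^bg\le(1+1/\Delta)A.\tag{12}$$

Now $h/g\le g^2$ is bounded for $z\le0$, and $(h/g)'\le g$. So $H\le A\,(C+(1+1/\Delta)A)$. Substitution in (2) gives $\phi_\sigma\le C(1+1/\Delta)$, and $1/\Delta\propto\sqrt v$.

On a strip, $\Delta$ lies in a compact subset of $(0,\infty)$. The required derivatives of $A$ are combinations, with bounded coefficients, of $g,zg,g',zg'$ evaluated at $a$ and $b$. Those of $H$ involve $h$ and $zh$ in the same way.

For $b\le1$, all these values are bounded and $H\le CA$, so the three gradients are bounded. For $b\ge1$, (9) and (12) give $\phi_\mu\le Cb/g(b)$. The derivatives of $A$ are $O(b^2g(b))$, while $H$ and its derivatives are $O(bg(b)^2)$. Each gradient is then at most a polynomial in $b$ divided by $g(b)$, which is bounded. ∎

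### 4.2 A Lyapunov function for heterogeneity

The proofs of Theorems 2 and 3 measure squared differences between neurons in units of their firing variability.

**Lemma 6.** *Let $\xi_p^j$, for $j=1,2$, be $C^1$ functions with values in Hilbert spaces, and let $S_p>0$ be $C^1$. Suppose that*

$$\dot\xi_p^j=-\xi_p^j+\zeta_p^j,\qquad \dot S_p=-S_p+Q_p,\qquad Q_p\ge0,$$

*and that*

$$\|\zeta_p^j\|\le\sqrt{Q_p}\sum_kM_{jk}\rho_k,\qquad \rho_k=\max_q\frac{\|\xi_q^k\|}{\sqrt{S_q}}.\tag{13}$$

*Let $M$ have positive entries, Perron eigenvalue $R$ and positive Perron vector $(c_1,c_2)$. Then $r=\max_k\rho_k^2/c_k^2$ satisfies $r(t)\le r(0)e^{-(1-R^2)t}$.*

*Proof.* By (13), $\|\zeta_p^j\|\le Rc_j\sqrt{rQ_p}$. For $f=\|\xi_p^j\|^2/(c_j^2S_p)$, this gives

$$\dot f\le-f-\frac{fQ_p}{S_p}+2R\sqrt{r\,\frac{fQ_p}{S_p}}\le-f+R^2r.$$

Integrating and maximizing over $p,j$ yields $e^tr(t)\le r(0)+R^2\int_0^te^{t'}r(t')\,dt'$. Gronwall's inequality finishes the proof. ∎

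### 4.3 Nonlinear decay in large populations

*Proof of Theorem 2.* On states in $[0,B]^2$ we have $v\le W\le v_0+\Lambda B$. Both closures satisfy $G\le\phi_\sigma/\theta_I$. By Lemma 5, the box is therefore invariant for large $B$. On it, $F$, $G$ and $\chi$ are bounded and Lipschitz in $(x,y)$, uniformly in the inputs.

*The large population limit.* For fixed slots, the Picard iterates of the variation-of-constants form of (1) stay in the box. They converge on bounded time intervals, uniformly in $N$ and in the wiring. The $k$th iterate at a neuron depends only on initial states at most $k$ synapses upstream. For two distinct neurons, these neighborhoods are disjoint trees with probability tending to one, under either wiring.

Their states thus converge in law to independent copies of the root state on the infinite input tree with independent initial data. Hence $\mathbb ED_p^N(t)$ converges to the total variance of that state, and the population average converges in probability to its mean. We now work on the tree, where the presynaptic states of the root are independent.

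*The variance estimate.* Assume $w_0\le1$. In this step, constants do not depend on $w_0$, the slots or the inputs. Put $\kappa=v_0/\Lambda$. For a root in population $p$, define

$$\xi_p=(\mu-\mathbb E\mu,\ s-\mathbb Es),\qquad \zeta_p=(F-\mathbb EF,\ G-\mathbb EG),$$

with components in $L^2$, and put $S_p=\mathbb Es+\kappa$ and $Q_p=\mathbb EG+\kappa$. The differential equations of Lemma 6 hold, and

$$\sum_{e\to p}w_e^2\|\xi^k_{q(e)}\|^2\le\rho_k^2\sum_{e\to p}w_e^2S_{q(e)}\le\rho_k^2\,\mathbb EW.\tag{14}$$

Let $F^e$ be the value of $F$ after $(\mu_e,s_e)$ is replaced by an independent copy $(\mu_e',s_e')$. The Efron–Stein inequality [16] states that $\operatorname{Var}F\le\frac12\sum_e\mathbb E(F-F^e)^2$.

Let $\chi_e>0$ be the value of $\chi$ with slot $e$ omitted. It is independent of both copies, and $|\chi_e-\chi|\le Cw_0$. The mean value theorem gives

$$|F-F^e|\le(\chi_e+Cw_0)\,w_e|\mu_e-\mu_e'|+Cw_0w_e|s_e-s_e'|.$$

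By independence, Minkowski's inequality and (14),

$$\|\zeta_p^1\|\le\big[(\mathbb E\chi^2+Cw_0)\,\mathbb EW\big]^{1/2}\rho_1+Cw_0\rho_2.$$

Independence also gives $\operatorname{Var}W\le B^2\sum w_e^4\le Cw_0^2$. Together with (7), this implies

$$(\mathbb E\chi^2+Cw_0)\,\mathbb EW\le\mathbb E(\chi^2W)+Cw_0\le\eta\,\mathbb EG+Cw_0\le\eta Q_p$$

once $Cw_0\le\eta\kappa$. The same argument for $G$, using only its Lipschitz bound, gives $\|\zeta_p^2\|\le C\rho_1+Cw_0\rho_2$. Since $Q_p\ge\kappa$, condition (13) holds with

$$M=\begin{pmatrix}\sqrt\eta&Cw_0\\ C&Cw_0\end{pmatrix}.\tag{15}$$

*Conclusion.* The spectral radius $R$ of (15) tends to $\sqrt\eta$ as $w_0\to0$. Fix $w_0$ so small that $1-R^2>\nu$. Lemma 6 and the bounds $\kappa\le S_p\le B+\kappa$ give the stated decay.

By (14), the variances of $x^\beta$ and $y^\beta$ are then at most $Ce^{-\nu t}$. As $F$ and $G$ are Lipschitz, their expectations differ from their values at $(\mathbb Ex,\mathbb Ey)$ by at most $Ce^{-\nu t/2}$. This is the last assertion. ∎

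### 4.4 Linear stability analysis of finite networks

We use two published results about the free group generated by the slots.

- **Haagerup [17, Lemma 1.4].** If $f$ is supported on group elements of length $k$, then convolution by $f$ on $\ell^2$ has norm at most $(k+1)\|f\|_2$.
- **Bordenave and Collins [18, Theorem 3].** Restrict independent uniform $N\times N$ permutation matrices to vectors of zero sum. The norm of any fixed noncommutative polynomial in them converges in probability to the norm of the corresponding convolution operator.

*Proof of Theorem 3.* Let $d$ be twice the number of populations and $U_e$ the matrix of $\pi_e$. For $e\to p$, let $\hat J_e$ be the $d\times d$ matrix whose only nonzero block is $J_e$, in position $(p,q(e))$. The linearization is

$$\dot\delta=-\delta+\sum_e(\hat J_e(t)\otimes U_e)\,\delta.$$

It preserves both the population-constant subspace and its orthogonal complement. By (8), $\sum_e\|\hat J_e\|\le L$, with one $L$ for all admissible solutions.

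The propagator from $t_0$ to $t_0+T$ is $\sum_\omega X_\omega\otimes U_\omega$, summed over words $\omega$ in the slots, without inverses. The empty word has coefficient $e^{-T}\mathrm{Id}$. The others start from zero and solve $\dot X_{e\omega}=-X_{e\omega}+\hat J_eX_\omega$. Hence

$$\sum_{|\omega|=k}\|X_\omega\|\le(LT)^k/k!.\tag{16}$$

Fix $z\in\mathbb R^d$, and let $\xi_p^j$ be the $\ell^2$ sequence $((X_\omega z)_{p,j})_\omega$. Different slots produce words with different first letters, so

$$\|\zeta_p^j\|\le\sum_k\Big(\sum_{e\to p}(J_e^{jk})^2\|\xi_{q(e)}^k\|^2\Big)^{1/2}.$$

With $S_p=s_p+\kappa$ and $Q_p=G_p+\kappa$, test (8) now gives (13). Applying Lemma 6 to each basis vector $z$ yields

$$\sum_\omega\|X_\omega\|_{\rm HS}^2\le Ce^{-(1-R^2)T}.$$

Truncate the propagator at word length $\ell=\lceil(8L+1)T\rceil$. For $k>\ell$, the bound (16) is at most $e^{-k}$, so the discarded part has norm at most $e^{-T}$. Apply Haagerup's inequality to each length in each of the $d^2$ entries of the retained part. The free group norms of these entries sum to at most $C(\ell+1)^2e^{-(1-R^2)T/2}$. Fix $T$ so large that

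$$C(\ell+1)^2e^{-(1-R^2)T/2}+e^{-T}\le\tfrac12e^{-\nu T/2}.$$

The retained entries are polynomials of degree at most $\ell$, with coefficients in a fixed bounded set. Their norms, in both representations, are 1-Lipschitz in the $\ell^1$ norm of the coefficients. A finite net therefore makes the convergence of Bordenave and Collins uniform over them.

With probability tending to one, every admissible propagator of duration $T$ thus has norm at most $e^{-\nu T/2}$ on the orthogonal complement. Iterating, and bounding the final partial interval by $e^{LT}$, proves the estimate.

Finally, in the setting of Theorem 2 we have $|J_e^{11}|=w_e\chi$, $|J_e^{21}|\le Cw_e$ and $|J_e^{j2}|\le Cw_e^2$. For $\kappa=v_0/\Lambda$ we also have $\sum w_e^2(s_{q(e)}+\kappa)\le W$. So (7) gives (8) with the matrix (15), whose constant we take large enough for both proofs. ∎

### 4.5 Construction of falsely stable states

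Consider one population with $K$ equal slots, at a fixed point. Its coarse-grained Jacobian is $\mathcal J-\mathrm{Id}$, where $\mathcal J=KJ_e$. Let $\varrho$ be the spectral radius of $\mathcal J$.

For a word of length $k$, the coefficient in Section 4.4 is $X_\omega=e^{-t}(t\mathcal J/K)^k/k!$. The quantity $N^{-1}\mathbb E\operatorname{tr}(U_\omega U_{\omega'}^{\mathsf T})$ is the probability that the two words lead from a given neuron to the same neuron. It tends to zero unless $\omega=\omega'$. The population average contributes $O(1/N)$. Dominated convergence gives

$$\lim_{N\to\infty}\frac{\mathbb E\|\delta^\perp(t)\|_2^2}N=e^{-2t}\sum_k\frac{t^{2k}\|\mathcal J^k\|_{\rm HS}^2}{K^k(k!)^2}\ge e^{-2t}I_0\big(2t\varrho/\sqrt K\big),$$

where $I_0(z)\sim e^z/\sqrt{2\pi z}$ is the modified Bessel function. The fixed point is therefore falsely stable if

$$\operatorname{tr}\mathcal J<2,\qquad 1-\operatorname{tr}\mathcal J+\det\mathcal J>0,\qquad\varrho>\sqrt K.\tag{17}$$

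*Proof of Theorem 4(i).* Since $\theta_I<\Gamma_*$, we can choose $(\bar\mu,v)$ with $\Gamma(\bar\mu,v)>\theta_I$. Take $0<v_0<v(1-\theta_I/\Gamma)$ and $\Lambda=(v-v_0)/(\theta_I\phi_\sigma)$. The input $I=\bar\mu+\sqrt{K\Lambda}\,\phi_\mu$ makes $(\phi_\mu,\phi_\sigma)$ a fixed point, with

$$\mathcal J=\begin{pmatrix}-\sqrt{K\Lambda}\,\chi&\theta_I\Lambda\,\partial_v\phi_\mu\\ -\sqrt{K\Lambda}\,\partial_{\bar\mu}\phi_\sigma&\theta_I\Lambda\,\partial_v\phi_\sigma\end{pmatrix}.$$

Its trace tends to $-\infty$. Its determinant is $-\sqrt{K\Lambda}\,\chi\,\theta_I\Lambda\psi$, where $\psi=d\phi_\sigma/dv$ along the level curve of $\phi_\mu$. Proposition 1(ii) gives $\theta_I\Lambda\psi<1-v_0/v$. Hence, for large $K$,

$$1-\operatorname{tr}\mathcal J+\det\mathcal J=\sqrt{K\Lambda}\,\chi\,(1-\theta_I\Lambda\psi)+O(1)>0.$$

The matrix $\mathcal J/\sqrt K$ converges to a triangular matrix, so $\varrho^2/K\to\Lambda\chi^2=(1-v_0/v)\Gamma/\theta_I>1$. This proves (17). ∎

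*Proof of Theorem 4(ii).* We use the high-conductance regime studied for spiking networks in [19]. Put

$$\lambda=1/\bar\tau=1/\tau_L+Kw\mu,\qquad \bar E=\bar\tau\bar\mu,\qquad u=\sqrt{\bar\tau v},\qquad n=1-\mu T_{\rm ref}.$$

Any value of $\bar E$ can be obtained by choosing the input. With $s_*=\mu n^2$, the fixed point equations become

$$A=\frac{\lambda n}{2\mu},\qquad s=s_*\frac{2H}{A^2}.\tag{18}$$

*Existence.* Consider the rectangle $V_{\rm th}-K^{-1/4}\le\bar E\le V_{\rm th}$, $\ s_*/2\le s\le2s_*$. On it, (3) gives $v\asymp1$. Hence $u\asymp K^{-1/2}$, $-a\asymp\sqrt K$ and $\int_a^0g=O(\log K)$.

The difference $A-\lambda n/2\mu$ is negative on the edge $\bar E=V_{\rm th}$, where $b=0$. It is positive on the opposite edge, where $b\asymp K^{1/4}$. If we clip $2H/A^2$ to $[1/2,2]$, the Poincaré–Miranda theorem gives a solution of (18) in the rectangle.

At that solution $\int_0^bg\asymp K$, so $b^2\sim\log K$. By (9), $2H/A^2\to1$. The clipping is therefore inactive for large $K$.

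*The Jacobian.* Let $\nabla$ be the gradient in the presynaptic variables $(\log\mu,\log s)$, with the input fixed. At a fixed point, $\mathcal J$ is similar to the matrix with rows $\nabla\log F$ and $\nabla\log G$. From (3),

$$\nabla\log\lambda=(O(1),0),\qquad\nabla\bar E=(E_I-V_{\rm th}+o(1),\,0),\qquad\nabla\log u=O(1).$$

Consequently,

$$\nabla b=\Big(\frac{V_{\rm th}-E_I+o(1)}u,\ O(b)\Big),\qquad\nabla a=O(\sqrt K).$$

Since $g(a),h(a)=O(K^{-1/2})$ and $A,H\ge cK$, the asymptotics (9) give

$$\nabla\log A=(2+o(1))\,b\nabla b+O(1/K),\qquad\nabla\log H=(4+o(1))\,b\nabla b+O(1/K),$$

where the $o(1)$ terms are scalars. By (2),

$$\nabla\log F=-n(\nabla\log A-\nabla\log\lambda),\qquad\nabla\log G=3\nabla\log F+\nabla\log H-2\nabla\log\lambda.$$

Each row is thus a scalar of size $O(b)$ times $\nabla b$, plus a vector $(O(1),O(1/K))$. The parallel parts cancel in the determinant, leaving $\det\mathcal J=O(b^2)$. On the other hand,

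$$-\operatorname{tr}\mathcal J=(2n+o(1))\,\frac{b\,(V_{\rm th}-E_I)}u+O(b^2)\asymp\sqrt{K\log K}.$$

Since $\varrho\ge|\operatorname{tr}\mathcal J|/2$, all three conditions in (17) hold for large $K$. ∎

## References

1. Y. Qi, J. Wang, W. Ding, G. Deco, V. Jirsa, W. Lu, J. Feng. Optimal signal transmission and timescale diversity in a model of human brain operating near criticality. arXiv:2412.17043, 2024.
2. J. Feng, Y. Deng, E. Rossoni. Dynamics of moment neuronal networks. *Phys. Rev. E* 73, 041906, 2006.
3. H. Sompolinsky, A. Crisanti, H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 259, 1988.
4. J. Kadmon, H. Sompolinsky. Transition to chaos in random neuronal networks. *Phys. Rev. X* 5, 041030, 2015.
5. O. Harish, D. Hansel. Asynchronous rate chaos in spiking neuronal circuits. *PLoS Comput. Biol.* 11, e1004266, 2015.
6. F. Mastrogiuseppe, S. Ostojic. Intrinsically-generated fluctuating activity in excitatory-inhibitory networks. *PLoS Comput. Biol.* 13, e1005498, 2017.
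7. S. Ostojic. Two types of asynchronous activity in networks of excitatory and inhibitory spiking neurons. *Nat. Neurosci.* 17, 594, 2014.
8. D. Grytskyy, T. Tetzlaff, M. Diesmann, M. Helias. Invariance of covariances arises out of noise. *AIP Conf. Proc.* 1510, 258, 2013.
9. S. Wieland, D. Bernardi, T. Schwalger, B. Lindner. Slow fluctuations in recurrent networks of spiking neurons. *Phys. Rev. E* 92, 040901, 2015.
10. A. Renart, R. Moreno-Bote, X.-J. Wang, N. Parga. Mean-driven and fluctuation-driven persistent activity in recurrent networks. *Neural Comput.* 19, 1, 2007.
11. N. E. Greven, J. Ranft, T. Schwalger. How random connectivity shapes the fluctuating dynamics of finite-size neural populations. *PRX Life* 4, 013007, 2026.
12. M. P. Becker, M. A. P. Idiart. Mean-field method for generic conductance-based integrate-and-fire neurons with finite timescales. *Phys. Rev. E* 109, 024406, 2024.
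13. A. Dechant, S. Sasa. Fluctuation–response inequality out of equilibrium. *Proc. Natl. Acad. Sci. USA* 117, 6430, 2020.
14. R. D. Vilela, B. Lindner. Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV? *J. Theor. Biol.* 257, 90, 2009.
15. M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130, 1953.
16. J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753, 1986.
17. U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 279, 1979.
18. C. Bordenave, B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190, 811, 2019.
19. A. Sanzeni, M. H. Histed, N. Brunel. Emergence of irregular activity in networks of strongly coupled conductance-based neurons. *Phys. Rev. X* 12, 011044, 2022.
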